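# Lower Bounds for Simplified Erasure/List Decoding over Positive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far erasure/list decoding can be simplified on a discrete memoryless channel whose transition probabilities are all positive. We measure a decoder by the number $K$ of comparisons that a codeword must pass to enter the list, where a comparison tests an additive score or a joint type. The output-threshold decoders of Weinberger and Merhav have $K=1$. We show that at every rate strictly between zero and capacity there is an $\eta>0$ such that, for every code and every decoder with $K\le e^{n\eta}$, the error exponent or the list size exponent is at least $\eta$ below the reliability function. This includes the rates at which that function is unknown. We also give a single-letter converse for all codes. For the binary symmetric channel in the very noisy limit, it shows that no code and no decoder with subexponential $K$ improves, to leading order, on output-threshold decoding of random codes. Finally, for the fixed composition ensemble and positive error exponents, we find the exact trade-off between the two exponents and the growth rate of $K$.

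## I. Introduction

An erasure/list decoder may output any number of codewords, including none. Its performance is measured by the probability that the transmitted codeword is missing and by the expected number of wrong codewords in the output. Forney [1] found the rule that trades these two quantities optimally. It compares each likelihood with the sum of all the others, and its exact random coding exponents were derived in [2].

Since this sum has exponentially many terms, simpler rules have been sought. Forney suggested keeping only the largest term. Hashimoto [3] combined that test with a threshold and recovered Forney's random coding bounds. Weinberger and Merhav [4] introduced a class $\Psi$ in which a codeword is tested separately against each competitor. They also studied a subclass $\Lambda_1$ in which it is tested only once, against a function of the output, as in classical threshold decoding [5]. They found the best random coding exponents of both classes and showed that the two agree above a certain rate. The journal version [6] adds expurgated exponents and numerical evidence that a rule of Hashimoto's type loses nothing.

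These results concern particular rules, applied to random or expurgated random codes. They leave open whether a better code, or a few well-chosen additional tests, could make a decoder as simple as those in $\Lambda_1$ optimal. They also say nothing about the range between one test per codeword and one test per competitor. A related literature counts the neighbors needed for exact minimum distance decoding of linear codes [7], [8]. Such counts do not restrict a decoder that only has to attain the right exponent.

In this paper we prove converses in terms of the number $K$ of comparisons per codeword, for channels with positive transition probabilities. The main result is that a decoder with few comparisons and exponentially small errors is always beaten, by an exponential factor, by maximum likelihood (ML) decoding of a subcode of almost the same rate. Hence no code attains the reliability function with subexponential $K$, at any rate strictly between zero and capacity. A second converse quantifies the loss. On the binary symmetric channel (BSC) in the very noisy limit, it matches the exponent of $\Lambda_1$ found in [4]. For random codes, we determine the best exponents for every exponential growth rate of $K$. To our knowledge, no earlier converse relates these exponents to the number of comparisons.

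Section II sets up the problem. Section III contains the bounds for arbitrary codes, and Section IV treats the random ensemble. Section V evaluates the results for the BSC. Auxiliary lemmas and proofs appear in Appendices A and B.

## II. Problem Formulation

### A. Notation Conventions

Vectors of length $n$ are written in bold face, and $\hat Q_{\mathbf{xy}}$ is the joint type of $(\mathbf x,\mathbf y)$. Entropy, divergence and mutual information are denoted by $H$, $D$ and $I$, and logarithms are natural. The probability simplex on $\mathcal Y$ is $\mathcal S(\mathcal Y)$, and $\langle V,\varphi\rangle=\sum_yV(y)\varphi(y)$. A *product distribution* on $\mathcal Y^n$ has independent coordinates, which need not be identically distributed. We write $\overline{\mathcal B}$ for the complement of a set, $[t]_+=\max\{t,0\}$, $a_n\ll b_n$ for $a_n/b_n\to0$, and $a_n\doteq b_n$ for $a_n=b_ne^{o(n)}$. Standard estimates from the method of types [9] are used without comment.

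### B. System Model and Background

Let $W$ be a discrete memoryless channel with finite alphabets $\mathcal X,\mathcal Y$, rows $W_x=W(\cdot|x)$ and capacity $C$. Except in Remark 4, we assume throughout that the channel is *positive*:
$$w\triangleq\min_{x,y}W(y|x)>0.$$
For a codebook $\{\mathbf x_1,\dots,\mathbf x_M\}\subseteq\mathcal X^n$, let $P_m$ be the output distribution given $\mathbf x_m$. A decoder is a collection of regions $\mathcal R_m\subseteq\mathcal Y^n$, and it lists $m$ when $\mathbf y\in\mathcal R_m$. Its error probability and expected number of wrong codewords are
$$P_e=\frac1M\sum_mP_m(\overline{\mathcal R}_m),\qquad L=\frac1M\sum_m\sum_{l\ne m}P_m(\mathcal R_l).$$
For a sequence of codes and decoders, $E_e$ and $E_l$ are the lower limits of $-\frac1n\log P_e$ and $-\frac1n\log L$. An ordinary decoder partitions $\mathcal Y^n$, and then $L=P_e$. The reliability function is
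$$E_{\rm rel}(R)=\limsup_{n\to\infty}-\tfrac1n\log P_e^*(n,R),$$
where $P_e^*(n,R)$ is the least ML error probability of a code with at least $e^{nR}$ codewords. It is positive and finite for $0<R<C$.

Let $f(Q)=\sum_{x,y}Q(x,y)\log W(y|x)$. The classes $\Lambda_1$ and $\Psi$ of [4] list $m$ when, respectively,
$$f(\hat Q_{\mathbf x_m\mathbf y})\ge g(\hat Q_{\mathbf y})\qquad\text{and}\qquad f(\hat Q_{\mathbf x_m\mathbf y})\ge\max_{l\ne m}h(\hat Q_{\mathbf x_l\mathbf y}),$$
for given functions $g$ and $h$. We place both in a larger family.

**Definition 1.** A *comparison* is a rejection set of one of the forms
$$\Big\{\mathbf y:\sum_{i=1}^n\varphi_i(y_i)\ge t\Big\}\qquad\text{or}\qquad\{\mathbf y:\hat Q_{\mathbf{uvy}}\in\mathcal G\}.$$
The real functions $\varphi_i$, the number $t$, the words $\mathbf u,\mathbf v\in\mathcal X^n$ and the set $\mathcal G$ of joint types are arbitrary. For $K\ge1$, the class $\Omega_K$ consists of the decoders for which each $\overline{\mathcal R}_m$ is a union of at most $K$ comparisons.

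The comparisons may depend in any way on $m$ and on the codebook, and $\mathbf u,\mathbf v$ need not be codewords. Thus $\Lambda_1\subseteq\Omega_1$ and $\Psi\subseteq\Omega_{M-1}$. ML decoding, with ties broken by index, is also in $\Omega_{M-1}$. The number $K$ measures the complexity of the decision regions, and we make no claim about running time.

## III. Lower Bounds for Arbitrary Codes

We first show that a decoder with few comparisons never uses its code to full effect.

**Theorem 2.** *For every $E>0$ there is an $\eta>0$, depending only on $W$ and $E$, such that the following holds for all $n\ge1/\eta$. Suppose that a codebook of size $M$ has a decoder in $\Omega_K$ with*
$$K\le e^{n\eta},\qquad\max\{P_e,L\}\le e^{-n(E-\eta)}.$$
*Then some subcode with at least $Me^{-n^{3/4}}/K$ codewords has ML error probability at most $e^{-n(E+\eta)}$.*

The proof describes the boundary of each decision region by a small family of product distributions. If the typical sets of these distributions overlap heavily, then a random perturbation moves an output toward a competitor without failing any comparison, and $L$ is too large. If they do not, a subcode can be decoded reliably even on the boundaries, which increases its exponent.

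**Corollary 3.** *For every $0<R<C$ there is an $\eta>0$ such that, for all large $n$, every codebook of size at least $e^{nR}$ and every decoder in $\Omega_K$ with $K\le e^{n\eta}$ satisfy*
$$\max\{P_e,L\}\ge e^{-n(E_{\rm rel}(R)-\eta)}.$$

In particular, an ordinary decoder that attains the reliability function needs exponentially many comparisons, whatever the code. Above the critical rate, $E_{\rm rel}$ equals the random coding exponent [10]. There, the corollary also excludes Forney's exponent pairs (with the optimal input distribution) for all thresholds sufficiently close to zero. The constant $\eta$ comes from a compactness argument and is not explicit.

*Remark 4.* Positivity cannot simply be dropped. On the binary erasure channel, list a codeword if it agrees with all $t$ unerased symbols and $2^t\ge M$. This is one comparison. For uniformly random codes, the average of $P_e+L$ is at most $\mathbb E\min\{1,M2^{-t}\}$, which attains the reliability function above the critical rate.

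The next bound is explicit and applies to unequal exponents as well. For a distribution $P_{UX}$ with $U$ finite, let $X'$ be a conditionally independent copy of $X$ given $U$. Define
$$F_0(E)=\sup_{P_{UX}}\ \min_{Q_{Y|UXX'}}\Big\{\mathbb E\,D(Q_{Y|UXX'}\|W_{X'}):\ \mathbb E\,D(Q_{Y|UX}\|W_X)\le E\Big\}.$$

**Theorem 5.** *Consider a sequence of codes of size at least $e^{nR}$ and decoders in $\Omega_K$, with $K\le e^{n\rho+o(n)}$ and $E_e\ge E$. For every $\lambda\ge1$ such that $\lambda\rho<E$ and $\lambda R>\log|\mathcal X|$,*
$$E_l\le F_0(E-\lambda\rho)-R+\frac{\log|\mathcal X|}{\lambda}.$$
*In particular, if $K=e^{o(n)}$ and $R,E>0$, then $E_l\le F_0(E)-R$.*

**Corollary 6.** *Suppose that $\alpha\triangleq\max_{x,x',y}W(y|x)/W(y|x')<2$, and put $C'=\alpha C/(2-\alpha)$. Every sequence of codes of rate $R>0$ and decoders with $K=e^{o(n)}$ and $E_e\ge E>0$ satisfies*
$$E_l\le\big[\sqrt{C'}-\sqrt E\big]_+^2-R.$$
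*If the decoders are ordinary, then $E_e\le(C'-R)^2/(4C')$.*

Section V shows that $\Lambda_1$ attains the first bound on the BSC, to leading order as $\alpha\to1$.

## IV. Optimal Exponents for Random Codes

Now let the $M=\lceil e^{nR}\rceil$ codewords be independent and uniform on a type class whose type tends to $P_X$. A *scheme* assigns a decoder to each codebook, and its exponents are those of the ensemble averages $\overline{P_e}$ and $\overline L$. Here the converse will cover much more than comparisons.

**Definition 7.** A scheme has *description exponent at most $\rho$* if, for each $m$ and $\mathbf x$, the region $\mathcal R_m$ takes at most $\exp\{e^{n\rho+o(n)}\}$ values over all codebooks with $\mathbf x_m=\mathbf x$, uniformly in $m$ and $\mathbf x$.

In other words, the test for $m$ is arbitrary, but it uses only $e^{n\rho+o(n)}$ bits of information about the other codewords. There are only $e^{\mathrm{poly}(n)}$ comparisons, because half-spaces cut out at most $(N+1)^{d+1}$ subsets of $N$ points in $\mathbb R^d$. Hence a scheme with $K\le e^{n\rho+o(n)}$ has description exponent at most $\rho$.

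In the following, all input marginals equal $P_X$, and $\Delta(Q)=D(Q_{Y|X}\|W|P_X)$. Define
$$
\begin{aligned}
E_\Lambda(R,E)&=\min\{\Delta(\tilde Q)+I(Q)-R:\ Q_Y=\tilde Q_Y,\ \Delta(Q)\le E\},\\
E_\Psi(R,E)&=\min\{\Delta(\tilde Q)+I(Q)-R:\ Q_Y=\tilde Q_Y,\ \Delta(Q)+[I(\tilde Q)-R]_+\le E\},\\
F(R,E,\rho)&=\min_{Q_{XX'Y}}\{\Delta(Q_{X'Y})+I(X;X'Y)-R:\ \Delta(Q_{XY})\le E,\ I(X;X')\le R-\rho\}.
\end{aligned}
$$
The first two are the exponents of $\Lambda_1$ and $\Psi$ in [4, Theorems 7 and 9], read with non-strict inequalities. The constraints there admit additional distributions $Q$, but these do not lower the minimum, by the identity
$$I(Q)=H(Q_Y)+\Delta(Q)+f(Q).\tag{1}$$
Achievable exponents of the form $E_\Psi$ go back to Telatar and Gallager [11]. We use $E_\Psi$ as the benchmark for unrestricted decoding. The new term is $F$.

**Theorem 8.** *Let $E>0$ and $0\le\rho<R$. Among schemes with $E_e\ge E$ and description exponent at most $\rho$, the largest list size exponent is*
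$$E_l^*(R,E,\rho)=\min\{E_\Psi(R,E),\,F(R,E,\rho)\}.$$
*It is attained in $\Omega_K$ with $K\doteq e^{n\rho}$. The bound $E_l\le E_\Psi(R,E)$ holds without any restriction on the description.*

Thus the best use of the description is to store the closest competitors, with closeness measured by empirical mutual information. The next corollary shows that exponentially many competitors may have to be stored before anything is gained.

**Corollary 9.**

1. *Let $E>0$ and $0\le\rho<R$. Join a minimizing pair of $E_\Lambda(R,E)$ into a Markov chain $X-Y-X'$. If $\rho\le R-I(X;X')$, then $E_l^*(R,E,\rho)=E_\Lambda(R,E)$.*
2. *Let $I^*=I(P_X\times W)>0$. Let $\rho_c=I(X;Y|X')$ for the chain $X-Y-X'$ in which both $(X,Y)$ and $(X',Y)$ have law $P_X\times W$. Fix $\rho\in[0,I^*)$. For all $(R,E)$ with $E>0$ sufficiently close to $(I^*,0)$, we have $E_l^*=E_\Lambda$ if $\rho<\rho_c$, and $E_l^*=E_\Psi$ if $\rho>\rho_c$.*

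## V. Numerical Examples

Consider the BSC with crossover probability $0<p<1/2$ and uniform $P_X$. Let $h_2$ and $d_2$ be the binary entropy and divergence, let $\beta(u)=\log\frac{1-u}u$, and let $p*b=p(1-b)+b(1-p)$. Write $R=\log2-h_2(r)$ and $E=d_2(b\|p)$, with $r,b\in(p,1/2)$. By convexity and symmetry, the minimizers may be taken to be BSCs. This gives
$$E_\Lambda=h_2(r)-h_2(b),\qquad E_\Psi=E_\Lambda+d_2(r\|p)\quad\text{if }\beta(b)+\beta(r)\ge\beta(p).$$
The last inequality is the Kuhn–Tucker condition for $Q$ and $\tilde Q$ to have crossover probabilities $b$ and $r$.

By Corollary 9, random codes obtain none of the gain $d_2(r\|p)$ while $\rho\le h_2(p*b)-h_2(r)$. Near capacity and for small $E$, the whole gain appears around $\rho_c=h_2(p*p)-h_2(p)$, that is, at $K\approx M^{\rho_c/C}$:

| $p$ | 0.01 | 0.11 | 0.30 |
|---|---|---|---|
| $\rho_c/C$ | 0.065 | 0.427 | 0.844 |

Next, let $p\to1/2$ with $R/C$ and $E/C$ fixed in $(0,1)$. Expanding to second order gives
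$$E_\Lambda=(\sqrt C-\sqrt E)^2-R+o(C).$$
Since $C'/C\to1$, this matches Corollary 6. So the exponent of $\Lambda_1$ in [4] is optimal, up to $o(C)$, among all codes and all decoders with subexponential $K$. For $E<R$, unrestricted decoding gains a further $(\sqrt C-\sqrt R)^2+o(C)$.

For ordinary decoding with subexponential $K$, the exponent is at most $(C-R)^2/(4C)+o(C)$. ML decoding attains $C/2-R+o(C)$ for $R\le C/4$ [10]. At low rates, nearly half of the exponent is therefore lost.

## Appendix A: Auxiliary Results

By Markov's inequality, at least half of the messages of any code satisfy
$$P_m(\overline{\mathcal R}_m)\le6P_e,\qquad\sum_{l\ne m}P_m(\mathcal R_l)\le6L,\qquad\sum_{l\ne m}P_l(\mathcal R_m)\le6L.\tag{A.1}$$

We need two facts about a product distribution $\mu$. The first is Marton's inequality [12] for the Hamming distance between two sets:
$$d_H(\mathcal B,\mathcal B')\le\sqrt{\tfrac n2\log\tfrac1{\mu(\mathcal B)}}+\sqrt{\tfrac n2\log\tfrac1{\mu(\mathcal B')}}.\tag{A.2}$$
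The second concerns the Hamming neighborhood $\mathcal B^{(r)}$ of integer radius $r<n$:
$$\mu(\mathcal B^{(r)})\ge\mu(\mathcal B)^{1-r/n}.\tag{A.3}$$
To see this, let $\nu=\mu(\cdot|\mathcal B)$. By Han's inequality [13], the average of $D(\nu_T\|\mu_T)$ over sets $T$ of $n-r$ coordinates is at most $(1-r/n)D(\nu\|\mu)$. For every such $T$ we have $\mu(\mathcal B^{(r)})\ge\mu_T(\operatorname{supp}\nu_T)\ge e^{-D(\nu_T\|\mu_T)}$, and (A.3) follows.

The next lemma is the only property of comparisons used in Section III.

**Lemma 10.** *There is a constant $c$, depending only on $W$, with the following property. If $\overline{\mathcal R}_m$ is a union of $K$ comparisons and $P_m(\overline{\mathcal R}_m)\le e^{-nE}$, then there are at most $K(n+1)^c$ product distributions $q$ such that every $\mathbf y\in\overline{\mathcal R}_m$ satisfies $q(\mathbf y)\ge e^{nE-cn^{2/3}}P_m(\mathbf y)$ for one of them.*

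*Proof.* Split a comparison of the second form into conditional type classes given $(\mathbf x_m,\mathbf u,\mathbf v)$. For each class, take the product distribution $q$ defined by its conditional type. On the class, $q/P_m=e^{D(q\|P_m)}$, and the class has $P_m$-probability at least $e^{-D(q\|P_m)}/\mathrm{poly}(n)$. This proves the claim for the second form.

Write a nonempty comparison of the first form as $\mathcal H=\{\sum_i\psi_i(y_i)\le s\}$, where $\psi_i=\max\varphi_i-\varphi_i\ge0$ and $s\ge0$. Let $q$ minimize $D(q\|P_m)$ subject to $\mathbb E_q\sum_i\psi_i\le s$. It is a product distribution, since passing to the product of the marginals preserves the constraint and does not increase the divergence. The Pythagorean inequality [13] gives $D(\mu\|P_m)\ge D(\mu\|q)+D(q\|P_m)$ for every feasible $\mu$. Taking point masses yields $q/P_m\ge e^{D(q\|P_m)}$ on $\mathcal H$.

It remains to bound $D(q\|P_m)$ from below. Form $q'$ by mixing each $q_i$, with weight $n^{-1/3}$, with a point mass at a zero of $\psi_i$. Markov's inequality gives $q'(\mathcal H)\ge n^{-1/3}$. Under $q'$, the variable $\log(q'/P_m)$ has mean at most $D(q\|P_m)+O(n^{2/3})$ and variance $O(n)$. By Chebyshev's inequality,
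$$e^{-nE}\ge P_m(\mathcal H)\ge\tfrac12n^{-1/3}\exp\{-D(q\|P_m)-O(n^{2/3})\}.\qquad\blacksquare$$

The following lemma gives up a little entropy to make coordinates weakly dependent. This principle is known from correlation rounding and measure decompositions [14], [15]. We prove the form that we need.

**Lemma 11.** *Let $\mathbf a^1,\dots,\mathbf a^N\in\mathcal A^n$, with $\mathcal A$ finite, and let $\lambda>0$. There is a distribution $\nu$ on the indices, with $\max\nu\le|\mathcal A|^{n/\lambda}/N$, such that for $S\sim\nu$, $\mathbf A=\mathbf a^S$ and every finite random variable $J$,*
$$\sum_iI(A_i;J)\le\lambda I(S;J).\tag{A.4}$$
*If $\mathbf A'$ is an independent copy of $\mathbf A$ and $|\varphi_i|\le1$, then*
$$\operatorname{Var}\Big(\frac1n\sum_i\varphi_i(A_i,A_i')\Big)\le2\sqrt{\frac{\lambda\log|\mathcal A|}n}.\tag{A.5}$$

*Proof.* Let $\pi$ maximize $\sum_j\pi(\mathbf a^j)^{1/\lambda}$ over product distributions, and call the maximum $Z$. Put $\nu(j)=\pi(\mathbf a^j)^{1/\lambda}/Z$. The uniform product distribution shows that $Z\ge N|\mathcal A|^{-n/\lambda}$, which bounds $\max\nu$.

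For any law of $S$,
$$H(S)-\frac1\lambda\sum_iH(A_i)=\max_{\pi'\text{ product}}\Big\{H(S)+\frac1\lambda\mathbb E\log\pi'(\mathbf A)\Big\}\le\log Z,$$
with equality for $\nu$. Apply this to the conditional laws of $S$ given $J$, and average, to obtain (A.4).

Taking $J=A_j$ gives $\sum_{i,j}I(A_i;A_j)\le n\lambda\log|\mathcal A|$. By Pinsker's inequality, the covariance of terms $i$ and $j$ in (A.5) is at most $2\sqrt{I(A_i;A_j)}$. Concavity of the square root completes the proof. $\blacksquare$

Call $(\mathbf a,\mathbf a')$ a *regular pair at* $\mathbf z\in\mathcal Y^n$ if $\hat Q_{\mathbf a\mathbf a'\mathbf z}$ is within $\ell_1$-distance $1/\log n$ of a distribution of the form
$$\frac1n\sum_i\nu_i(a)\nu_i(a')\,\mathbb I\{z_i=z\},\qquad\nu_i\in\mathcal S(\mathcal A).\tag{A.6}$$
The existence of such pairs is related to Komlós's pigeonhole principle [16]. It plays the role that Plotkin's averaging plays in the Elias bound.

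**Lemma 12.** *Fix $c$, let $|\mathcal A|\le(\log n)^c$, and let $n$ be large. For every $\mathbf z$, among any $N=\lceil e^{n^{2/3}}\rceil$ words of $\mathcal A^n$, two with distinct indices form a regular pair at $\mathbf z$.*

*Proof.* Apply Lemma 11 with $\lambda=\sqrt n$, and draw two independent indices. They are distinct with probability tending to one. The expected joint type has the form (A.6). By (A.5), the expected distance from it is at most $n^{-1/8}(\log n)^{O(1)}$. $\blacksquare$

The last lemma supplies the perturbation used for Theorem 2. For a letter $a=(x,V)$ of the compact space $\mathcal X\times\mathcal S(\mathcal Y)$, write $W_a=W_x$ and $V_a=V$.

**Lemma 13.** *Let $A,A'$ be random letters of this space, and let $Z\in\mathcal Y$. Suppose that:*

1. *$(A,A',Z)$ and $(A',A,Z)$ have the same law;*
2. *$\mathbb E[\varphi(A,Z)\varphi(A',Z)]\ge0$ for every continuous $\varphi$;*
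3. *the law of $Z$ given $A$ is $V_A$, and $\mathbb E\,D(V_A\|W_A)=E>0$.*

*Let $\zeta_{AA'}$ be the law of $Z$ given $(A,A')$. Then there are $\theta\in(0,1)$ and a map $(a,a')\mapsto G_{aa'}\in\mathcal S(\mathcal Y)$, almost surely continuous at $(A,A')$, such that*
$$\mathbb E\,D\big((1-\theta)V_A+\theta G_{AA'}\,\|\,W_A\big)<E,\qquad\mathbb E\,D(G_{AA'}\|W_{A'})<\mathbb E\,D(\zeta_{AA'}\|W_{A'}).\tag{A.7}$$

*Proof.* Put $\ell_a=\log(V_a/W_a)$, with values in $[-\infty,\log(1/w)]$. By convexity and monotone convergence, the first expression in (A.7) has right derivative $\mathbb E\langle G_{AA'},\ell_A\rangle-E$ at $\theta=0$. It therefore suffices to satisfy the second inequality together with $\mathbb E\langle G_{AA'},\ell_A\rangle<E$.

If $\mathbb E\langle W_{A'},\ell_A\rangle<E$, take $G_{aa'}=W_{a'}$. This works because $\mathbb E\,D(\zeta_{AA'}\|W_{A'})\ge E>0$, by convexity and symmetry.

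Otherwise $\max_y|\ell_A(y)|$ is integrable, since $W\ge w$. In particular, $V_A$ is almost surely positive. For positive $V_a$ and $s\ge0$, define
$$G^s_{aa'}(y)\propto W_{a'}(y)e^{-s\ell_a(y)},\qquad\psi(s)=\mathbb E\langle G^s_{AA'},\ell_A\rangle,$$
and set $G^s_{aa'}=W_{a'}$ for all other $a$. The function $\psi$ is continuous and nonincreasing. It satisfies $\psi(0)\ge E$ and $\psi(\infty)=\mathbb E\min_y\ell_A(y)\le0$. Let $s$ be the largest solution of $\psi(s)=E$. Since also $\mathbb E\,\ell_A(Z)=E$,
$$\mathbb E\,D(\zeta\|W_{A'})=\mathbb E\,D(G^s\|W_{A'})+\mathbb E\,D(\zeta\|G^s).$$
If the last term is positive, a slightly larger $s$ gives the required $G$. It remains to exclude $\zeta=G^s$ almost surely.

Assume this equality. Fix $y,y'$ and let $u_a=e^{\ell_a(y)-\ell_a(y')}$. By symmetry, almost surely,
$$\frac{\zeta_{AA'}(y)}{\zeta_{AA'}(y')}=\frac{W_{A'}(y)}{W_{A'}(y')}\,u_A^{-s}=\frac{W_A(y)}{W_A(y')}\,u_{A'}^{-s}.$$
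Multiply by $\zeta_{AA'}(y')$ and average over $A'$ given $A$. The first expression gives $w^2\le u_A^{1+s}\le w^{-2}$. The second gives
$$u_A=\mathbb E\big[u_{A'}^{-s}\,\big|\,A,\ Z=y'\big].$$
If $s=0$, then $u_A=1$. If $s>0$, we use assumption 2, which extends to bounded measurable functions by $L^2$ approximation. With $\varphi(a,z)=(u_a^{-s}-1)\mathbb I\{z=y'\}$, it gives
$$0\le\mathbb E\big[V_A(y')(u_A^{-s}-1)(u_A-1)\big].$$
The integrand is negative unless $u_A=1$, so again $u_A=1$ almost surely. This holds for all $y,y'$, so $V_A=W_A$, contradicting $E>0$. $\blacksquare$

## Appendix B: Proofs

### Proof of Theorem 2

Suppose that the theorem fails for some $E$. Then there is a sequence of counterexamples, with $n\to\infty$ and $1/\log n\le\epsilon\to0$, such that
$$K\le e^{n\epsilon},\qquad\max\{P_e,L\}\le e^{-n(E-\epsilon)},$$
and no subcode of the stated size has error probability at most $e^{-n(E+\epsilon)}$. We construct such a subcode. All statements below are for large $n$ along this sequence. Keep only the messages satisfying (A.1), so that the three quantities there are at most $e^{-n(E-2\epsilon)}$.

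Put
$$k=\lceil1/\epsilon\rceil,\quad\kappa=\log(k/w),\quad\delta=\epsilon^{1/2},\quad\tau=\epsilon^{1/5},\quad\sigma=\epsilon^{1/6}.$$
Then $\kappa\epsilon\ll\delta\ll\tau^2$, $\kappa\tau\ll\sigma$ and $\kappa\sqrt\sigma\to0$.

Let $\mathcal V$ be the set of distributions on $\mathcal Y$ whose entries are positive multiples of $1/k$, and let $\mathcal A=\mathcal X\times\mathcal V$. Then $|\mathcal A|\le(\log n)^{O(1)}$, and there are $e^{o(n\epsilon)}$ joint types on $\mathcal A^2\times\mathcal Y$. Every $V\in\mathcal S(\mathcal Y)$ has a $V'\in\mathcal V$ with $V'\ge(1-|\mathcal Y|/k)V$.

Round the factors of the distributions in Lemma 10 in this way, at a cost of $e^{O(n\epsilon)}$. Record each resulting distribution, together with $\mathbf x_m$, as a word $\mathbf a\in\mathcal A^n$. We call this word a *tag* of $m$, and write $q_{\mathbf a}=\prod_iV_{a_i}$. Tags of different messages are regarded as distinct. Each message has at most $K'=K(n+1)^c\le e^{2n\epsilon}$ tags. With
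$$s_m(\mathbf y)=\max_{\mathbf a\text{ tag of }m}\frac1n\log\frac{q_{\mathbf a}(\mathbf y)}{P_m(\mathbf y)},$$
we have
$$s_m(\mathbf y)\le E-\delta/2\quad\Longrightarrow\quad\mathbf y\in\mathcal R_m.\tag{B.1}$$
Each term $\log(V_a(y)/W_a(y))$ lies in $[-\log k,\log(1/w)]$, an interval of length $\kappa$.

*Step 1: outputs well inside a region.* Let $\mathcal D_m=\{s_m\le E-\delta\}$ and $r=\lfloor n\delta/(2\kappa)\rfloor$. By (B.1), $\mathcal D_l^{(r)}\subseteq\mathcal R_l$. Since $r/n\gg\epsilon$, (A.1) and (A.3) give
$$P_m\Big(\bigcup_{l\ne m}\mathcal D_l\Big)\le\exp\Big\{-n\,\frac{E-2\epsilon}{1-r/n}\Big\}\le e^{-n(E+2\epsilon)}.\tag{B.2}$$

*Step 2: outputs near the boundary.* For a tag $\mathbf a$ of $m$, let
$$d_{\mathbf a}(\mathbf z)=\sum_{a,y}\big|\hat Q_{\mathbf{az}}(a,y)-\hat Q_{\mathbf a}(a)V_a(y)\big|,\qquad\mathcal T_{\mathbf a}=\{d_{\mathbf a}\le\tau\},\qquad\mathcal T^+_{\mathbf a}=\{d_{\mathbf a}\le2\tau\}.$$
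The method of types and Pinsker's inequality give
$$q_{\mathbf a}(\overline{\mathcal T}_{\mathbf a})\le e^{-n\tau^2/4}.\tag{B.3}$$
For $\mathbf z\in\mathcal T^+_{\mathbf a}$,
$$|\log q_{\mathbf a}(\mathbf z)+H(q_{\mathbf a})|\le2n\kappa\tau,\qquad\Big|\log\frac{q_{\mathbf a}(\mathbf z)}{P_m(\mathbf z)}-D(q_{\mathbf a}\|P_m)\Big|\le2n\kappa\tau.\tag{B.4}$$

Call $\mathbf a$ *active* if $|D(q_{\mathbf a}\|P_m)/n-E|\le\delta+2\kappa\tau$. Say that it *covers* $\mathbf z$ if it is active and $\mathbf z\in\mathcal T_{\mathbf a}^+$. Say that it is *crowded at* $\mathbf z$ if it covers $\mathbf z$ and forms a regular pair at $\mathbf z$ with a tag of another message. We claim that every active tag satisfies
$$q_{\mathbf a}\{\mathbf z:\mathbf a\text{ is crowded at }\mathbf z\}\le e^{-n\sigma}.\tag{B.5}$$

Suppose that (B.5) fails for a tag $\mathbf a$ of some $m$, for infinitely many $n$. Assign to each such $\mathbf z$ one partner tag $\mathbf a'$. For each tag $\mathbf b$ of $m$, Hoeffding's inequality shows that, under $q_{\mathbf a}$, the variable $\log(q_{\mathbf b}/P_m)$ exceeds its mean by more than $n\kappa\sqrt\sigma$ with probability at most $e^{-2n\sigma}$. Discard the $\mathbf z$ for which this happens for some $\mathbf b$. Among the rest, keep those with the most probable joint type $Q_n$ of $(\mathbf a,\mathbf a',\mathbf z)$. The resulting set $\mathcal Z$ has $q_{\mathbf a}(\mathcal Z)\doteq1$. By (B.4),
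$$P_m(\mathcal Z)\doteq e^{-nE}.\tag{B.6}$$

Along a subsequence, $Q_n$ converges weakly. Its limit satisfies assumptions 1 and 2 of Lemma 13, because the pairs are regular. It satisfies assumption 3, because $\mathbf a$ covers $\mathbf z$. Take $\theta$ and $G$ from that lemma. Let $\zeta^n$ be the conditional law of $Z$ under $Q_n$, and put
$$\upsilon^n=(1-\theta)\zeta^n+\theta G,\qquad\Gamma_n=\mathbb E_{Q_n}D(\zeta^n_{AA'}\|W_{A'}).$$
Both left sides of (A.7), computed under $Q_n$, converge, since their integrands are bounded and almost surely continuous. By lower semicontinuity of divergence, $\liminf\Gamma_n\ge\mathbb E\,D(\zeta\|W_{A'})$. Using also convexity, we obtain a fixed $\gamma>0$ with
$$\mathbb E_{Q_n}D\big((1-\theta)V_A+\theta G_{AA'}\|W_A\big)\le E-\gamma,\qquad\mathbb E_{Q_n}D(\upsilon^n_{AA'}\|W_{A'})\le\Gamma_n-\gamma.\tag{B.7}$$

Fix a partner $\mathbf a'$, belonging to a message $l\ne m$. Let $\mathcal Z_{\mathbf a'}\subseteq\mathcal Z$ be the outputs assigned to it. Given $\mathbf z\in\mathcal Z_{\mathbf a'}$, form $\mathbf Y$ by replacing each $z_i$, independently with probability $\theta$, by a sample from $G_{a_ia_i'}$. For each tag $\mathbf b$ of $m$,
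$$\mathbb E\log\frac{q_{\mathbf b}(\mathbf Y)}{P_m(\mathbf Y)}\le\sum_i\Big\langle(1-\theta)V_{a_i}+\theta G_{a_ia_i'},\ \log\frac{V_{b_i}}{W_{a_i}}\Big\rangle+n\kappa\sqrt\sigma\le n(E-\gamma)+o(n).$$
The first inequality uses the choice of $\mathcal Z$. The second uses $\langle V,\log(V'/W_a)\rangle\le D(V\|W_a)$ and (B.7). Hoeffding's inequality, a union bound over $\mathbf b$, and (B.1) now show that $\mathbf Y\in\mathcal R_m$ with probability at least $1-K'e^{-2n\sigma}$.

Let $\mu=\prod_i\zeta^n_{a_ia_i'}$ and $\mu'=\prod_i\upsilon^n_{a_ia_i'}$. The replacement operation maps $\mu$ to $\mu'$. Since $(\mathbf a,\mathbf a',\mathbf z)$ has type $Q_n$, we have $\mu(\mathbf z)=e^{n\Gamma_n}P_l(\mathbf z)$. For the same reason, $\log(\mu'(\mathbf Y)/P_l(\mathbf Y))$ has mean $n\mathbb E_{Q_n}D(\upsilon^n\|W_{A'})$ and variance $O(n)$. Hence, for every $\mathbf z\in\mathcal Z_{\mathbf a'}$, the vector $\mathbf Y$ lies with probability at least $1/2$ in
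$$\mathcal E=\{\mathbf y\in\mathcal R_m:\ \mu'(\mathbf y)\le e^{n(\Gamma_n-\gamma/2)}P_l(\mathbf y)\}.$$
Therefore $\mu'(\mathcal E)\ge\frac12\mu(\mathcal Z_{\mathbf a'})$, and so
$$P_l(\mathcal R_m)\ge\tfrac12e^{n\gamma/2}P_l(\mathcal Z_{\mathbf a'}).$$
The type $Q_n$ is asymptotically symmetric, so $P_l(\mathbf z)\doteq P_m(\mathbf z)$ uniformly. Summing over partners and using (B.6),
$$K'\sum_{l\ne m}P_l(\mathcal R_m)\ge e^{-n(E-\gamma/2)-o(n)}.$$
This contradicts (A.1), and proves (B.5).

*Step 3: choice of the subcode.* Let $N$ be as in Lemma 12, and let $\mathbf a$ be a tag of $m$ that covers $\mathbf z$. A *rival* of $\mathbf a$ at $\mathbf z$ is a message $l\ne m$ with a tag $\mathbf b$ that covers $\mathbf z$ and has $H(q_{\mathbf b})\le H(q_{\mathbf a})$. Let $\mathcal F_{\mathbf a}\subseteq\mathcal T^+_{\mathbf a}$ be the set on which $\mathbf a$ has at least $N$ rivals.

Lemma 12 has two consequences at each $\mathbf z$. First, at most $NK'$ tags cover $\mathbf z$ without being crowded there. Second, if $\mathbf z\in\mathcal F_{\mathbf a}$, then some tag $\mathbf b$ with $H(q_{\mathbf b})\le H(q_{\mathbf a})$ is crowded at $\mathbf z$. By (B.4), this tag satisfies $q_{\mathbf a}(\mathbf z)\le e^{4n\kappa\tau}q_{\mathbf b}(\mathbf z)$. Summing over $\mathbf z$ and using (B.5),
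$$\sum_{\mathbf a\text{ active}}q_{\mathbf a}(\mathcal F_{\mathbf a})\le\big(1+NK'e^{4n\kappa\tau}\big)MK'e^{-n\sigma}=o(M).$$
Thus at least $M/4$ messages have $q_{\mathbf a}(\mathcal F_{\mathbf a})\le1/8$ for all their active tags.

Select each of these messages independently with probability $\pi=1/(8NK')$. For an active tag $\mathbf a$ of a selected message, consider the $q_{\mathbf a}$-probability of the points of $\mathcal T_{\mathbf a}^+\setminus\mathcal F_{\mathbf a}$ that have a selected rival. Its expectation is at most $N\pi$. Delete the message if this probability exceeds $1/4$ for one of its active tags. By Markov's inequality, this happens with probability at most $4K'N\pi=1/2$. Some outcome therefore leaves at least
$$\pi M/8\ge Me^{-n^{3/4}}/K$$
messages. These form the subcode.

For an active tag $\mathbf a$ in the subcode, let $\mathcal B_{\mathbf a}$ be the union of the sets $\mathcal T_{\mathbf b}$, over active tags $\mathbf b$ of other subcode messages with $H(q_{\mathbf b})\le H(q_{\mathbf a})$. Define $\mathcal B_{\mathbf a}^+$ in the same way from the sets $\mathcal T^+_{\mathbf b}$. By construction and (B.3), $q_{\mathbf a}(\mathcal B_{\mathbf a}^+)\le1/8+1/4+o(1)\le1/2$. Changing one symbol changes $d_{\mathbf b}$ by at most $2/n$, so $\mathcal B_{\mathbf a}$ is at distance at least $n\tau/2$ from the complement of $\mathcal B_{\mathbf a}^+$. By (A.2),
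$$q_{\mathbf a}(\mathcal B_{\mathbf a})\le e^{-n\tau^2/4}.\tag{B.8}$$

*Step 4: a better decoder.* Decode the subcode as follows. If $\mathbf y\in\mathcal D_l$ for some $l$, output such an $l$. Otherwise, among the active tags $\mathbf b$ with $\mathbf y\in\mathcal T_{\mathbf b}$, choose one of least entropy and output its message. If there is none, decide arbitrarily.

If $m$ is sent and an error occurs, one of the following holds:

- $\mathbf y\in\mathcal D_l$ for some $l\ne m$;
- $s_m(\mathbf y)\ge E+\delta$;
- some tag $\mathbf a$ of $m$ has $|\frac1n\log(q_{\mathbf a}(\mathbf y)/P_m(\mathbf y))-E|\le\delta$, and either $\mathbf y\notin\mathcal T_{\mathbf a}$, or $\mathbf a$ is active and $\mathbf y\in\mathcal B_{\mathbf a}$.

In the last case we used (B.4), which makes $\mathbf a$ active when $\mathbf y\in\mathcal T_{\mathbf a}$. By (B.2), (B.3), (B.8) and a change of measure, the error probability is at most
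$$e^{-n(E+2\epsilon)}+K'e^{-n(E+\delta)}+2K'e^{-n(E-\delta+\tau^2/4)}\le e^{-n(E+\epsilon)}.$$
ML decoding does at least as well on average. This is the desired contradiction. $\blacksquare$

### Proof of Corollary 3

Let $E=E_{\rm rel}(R)$, and let $\eta_0$ be the constant of Theorem 2. Choose $0<\eta<\min\{\eta_0,R/4\}$ with $3\eta\log(1/w)/R\le\eta_0/2$. If the claim fails for infinitely many $n$, Theorem 2 gives codes of size at least $e^{n(R-2\eta)}$ with error probability at most $e^{-n(E+\eta_0)}$.

Transmit only the first $n'=\lfloor n(1-2\eta/R)\rfloor$ symbols, and let the receiver fill the missing outputs with a fixed letter. The code now has rate at least $R$. Its error probability grows by a factor of at most $w^{-(n-n')}$, so it is at most $e^{-n'(E+\eta_0/2)}$. This contradicts the definition of $E_{\rm rel}(R)$. $\blacksquare$

### Proof of Theorem 5

Fix $0<E'<E-\lambda\rho$. Apply Lemma 11 to the codewords that satisfy (A.1). Let $S,S'$ be independent with law $\nu$, and let $\mathbf X,\mathbf X'$ be their codewords. In the definition of $F_0(E')$, take $U$ uniform on $\{1,\dots,n\}$, with $P_{X|U=i}$ the law of $X_i$. Let $G_i(\cdot|x,x')$ be the minimizing channel. Given $(S,S')$, draw the $Y_i\sim G_i(\cdot|X_i,X_i')$ independently.

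If $\mathbf Y\in\mathcal R_S$, put $J=0$ and $q_{S,0}=P_S$. Otherwise let $J$ index a distribution $q_{S,J}$ supplied by Lemma 10 for $\mathbf Y$. Then $H(J)\le n\rho+o(n)$. Since each $q_{S,J}$ is a product distribution,
$$
\begin{aligned}
\mathbb P(J\ne0)\,(nE-o(n))&\le\mathbb E\log\frac{q_{S,J}(\mathbf Y)}{P_S(\mathbf Y)}\\
&\le\sum_i\mathbb E\,D(P_{Y_i|SJ}\|W_{X_i})\le nE'+\sum_iI(Y_i;J|S).
\end{aligned}
$$
Given $(S,X_i')$, the symbol $Y_i$ is independent of $S'$. Hence
$$
\begin{aligned}
\sum_iI(Y_i;J|S)&\le\sum_i\big[I(X_i';J|S)+I(Y_i;J|S,S')\big]\\
&\le\lambda I(S';J|S)+I(\mathbf Y;J|S,S')\le\lambda H(J).
\end{aligned}
$$
The second inequality uses (A.4) and the conditional independence of the $Y_i$. As $E'+\lambda\rho<E$, we conclude that $\mathbb P(\mathbf Y\in\mathcal R_S)\ge c_0$ for a constant $c_0>0$ and all large $n$.

The variable $\sum_i\log[G_i(Y_i|X_i,X_i')/W(Y_i|X_i')]$ has mean at most $nF_0(E')$. Its conditional variance given $(S,S')$ is $O(n)$. By (A.5), its conditional mean has variance $o(n^2)$. It is therefore at most $nF_0(E')+o(n)$ with probability tending to one. Also, $\mathbb P(S=S')\le\max\nu\to0$, because $\lambda R>\log|\mathcal X|$. Thus, by (A.1),
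$$\frac{c_0}2\le e^{nF_0(E')+o(n)}\sum_m\nu(m)\sum_{l\ne m}\nu(l)P_l(\mathcal R_m)\le e^{nF_0(E')+o(n)}\cdot\frac{2|\mathcal X|^{n/\lambda}}M\cdot6L.$$
The function $F_0$ is a finite supremum of convex functions, so it is continuous on $(0,\infty)$. Letting $E'\uparrow E-\lambda\rho$ proves the bound. For $\rho=0$, let $\lambda\to\infty$. $\blacksquare$

### Proof of Corollary 6

Fix $P_{UX}$. Let $\overline W_u=\sum_xP_{X|U}(x|u)W_x$ and $\underline W(y)=\min_xW(y|x)$, and define
$$\chi=\mathbb E\sum_y\frac{(W_X(y)-\overline W_U(y))^2}{2\underline W(y)}.$$
By Taylor's theorem, $D(V\|V')=\sum_y(V(y)-V'(y))^2/(2\xi_y)$, with $\xi_y$ between $V(y)$ and $V'(y)$. All mixtures of rows of $W$ lie between $\underline W$ and $\alpha\underline W$. Hence $C\ge\mathbb E\,D(W_X\|\overline W_U)\ge\chi/\alpha$.

Choose $t=[1-\sqrt{E/C'}]_+$, and set
$$Q_{Y|uxx'}=W_{x'}+t(W_x-\overline W_u)\ge(2-\alpha)\underline W.$$
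Then $Q_{Y|ux}=tW_x+(1-t)\overline W_u$. The constraint in $F_0(E)$ is met, since its left side is at most $(1-t)^2\chi\le E$. The objective is at most $t^2\chi/(2-\alpha)\le t^2C'$. Theorem 5 gives the first claim. The second follows by setting $E_l=E_e=E$ and solving for $E$. $\blacksquare$

### Proof of Theorem 8

The quantities $E_\Psi$ and $F$ are values of feasible convex programs. They are convex in the constraint levels, and hence continuous for $E>0$ and $\rho<R$.

*Achievability.* Let $\mathcal N_m=\{l\ne m:I(\hat Q_{\mathbf x_m\mathbf x_l})\ge R-\rho\}$. Its size is binomial, with mean at most $\mathrm{poly}(n)e^{n\rho}$. By the Chernoff bound, there is a $K\doteq e^{n\rho}$ such that $|\mathcal N_m|\ge K$ has probability at most $2^{-n^2}$. On that event, replace $\mathcal N_m$ by the empty set. This does not affect any exponent.

List $m$ if $\Delta(\hat Q_{\mathbf x_m\mathbf y})\le E$ and
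$$\Delta(\hat Q_{\mathbf x_m\mathbf y})+[I(\hat Q_{\mathbf x_l\mathbf y})-R]_+\le E\qquad\text{for all }l\in\mathcal N_m.$$
This decoder is in $\Omega_K$. Suppose that $m$ is sent and $\Delta(\hat Q_{\mathbf x_m\mathbf y})=t\le E$. The probability that some other codeword causes rejection is at most $e^{-n(E-t)+o(n)}$. Summing over types gives $E_e\ge E$.

When $l\ne m$ is sent, $(\mathbf X_m,\mathbf X_l,\mathbf Y)$ has type $Q$ with probability at most
$$\exp\{-n[\Delta(Q_{X'Y})+I(X;X'Y)]+o(n)\}.$$
If $m$ is listed and $l\notin\mathcal N_m$, then $Q$ satisfies the constraints of $F$. If $m$ is listed and $l\in\mathcal N_m$, then $(Q_{XY},Q_{X'Y})$ satisfies those of $E_\Psi$. Since $I(X;X'Y)\ge I(X;Y)$, we get $E_l\ge\min\{E_\Psi,F\}$.

*The bound $E_\Psi$.* Fix $E'<E$, and take types $(Q,\tilde Q)$ approaching a minimizer of $E_\Psi(R,E')$. Send a uniformly random message $m$. Given $\hat Q_{\mathbf X_m\mathbf Y}=Q$, the number $B$ of other codewords of joint type $\tilde Q$ with $\mathbf Y$ is binomial, with mean $\mu\doteq e^{n(R-I(\tilde Q))}$. The Paley–Zygmund inequality gives $\mathbb P(B>\mu/2)\ge\mu/(4+4\mu)$.

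The event $\{\hat Q_{\mathbf X_m\mathbf Y}=Q,\ B>\mu/2\}$ thus has probability at least $\exp\{-n(\Delta(Q)+[I(\tilde Q)-R]_+)-o(n)\}$. This is exponentially larger than $\overline{P_e}$, so $m$ is listed on at least half of the event. On the event, $B\ge\max\{1,\mu/2\}$. Therefore
$$\overline L=\mathbb E\Big[\mathbb I\{\mathbf Y\in\mathcal R_m\}\sum_{l\ne m}\frac{P_l(\mathbf Y)}{P_m(\mathbf Y)}\Big]\ge\exp\{-n[\Delta(Q)+I(\tilde Q)-R+f(Q)-f(\tilde Q)]-o(n)\}.$$
By (1), the bracket equals $\Delta(\tilde Q)+I(Q)-R$. Now let $E'\uparrow E$.

*The bound $F$.* Fix $E'<E$ and $\rho<\rho'<R$. Take types $Q$ approaching a minimizer of $F(R,E',\rho')$, and condition on $m$ and $\mathbf X_m=\mathbf x$. Call a region *large* if it contains at least half of the conditional type class of $Q_{Y|X}$ given $\mathbf x$. That class has probability at least $e^{-nE'-o(n)}$. Since $E_e\ge E$, the region $\mathcal R_m$ is large with probability tending to one, on average over $m$ and $\mathbf x$.

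Fix a large region $\mathcal R$. Choose $\mathbf x'$ uniformly subject to $\hat Q_{\mathbf x\mathbf x'}=Q_{XX'}$, and then $\mathbf y$ uniformly subject to $\hat Q_{\mathbf x\mathbf x'\mathbf y}=Q$. By permutation symmetry, $\mathbf y$ is uniform on its conditional type class given $\mathbf x$. So for at least a third of these $\mathbf x'$, at least a quarter of the corresponding $\mathbf y$ lie in $\mathcal R$. Each such $\mathbf x'$ satisfies
$$\mathbb P(\mathbf Y\in\mathcal R\mid\mathbf x'\text{ sent})\ge\exp\{-n[\Delta(Q_{X'Y})+I(X;Y|X')]-o(n)\}.$$

The number of other codewords of this kind is binomial, with mean
$$\mu\doteq e^{n(R-I(X;X'))}\ge e^{n\rho'-o(n)}.$$
It is below $\mu/2$ with probability at most $e^{-\mu/8}$. There are only $\exp\{e^{n\rho+o(n)}\}$ possible regions. Hence, with probability tending to one, the count is at least half its mean for all large possible regions simultaneously, including the one that the scheme selects. It follows that
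$$\overline L\ge\exp\{-n[\Delta(Q_{X'Y})+I(X;X'Y)-R]-o(n)\}.$$
Letting $E'\uparrow E$ and $\rho'\downarrow\rho$ completes the proof. $\blacksquare$

### Proof of Corollary 9

Both $E_\Psi$ and $F$ are at least $E_\Lambda$. In part 1, the Markov chain is feasible for $F$ and has objective $E_\Lambda$, which proves the claim.

For part 2, let $(R,E)\to(I^*,0)$. Take $Q=P_X\times W$. Obtain $\tilde Q$ by mixing $Q$ with the product of its marginals, with a vanishing weight large enough that $I(\tilde Q)\le R$. This shows that $E_\Lambda\le E_\Psi\le o(1)$.

Consider any distributions $Q_{XX'Y}$ with $\Delta(Q_{XY})\le E$ for which the objective of $F$ is at most $o(1)$. Every limit point has $Q_{XY}=P_X\times W$ and $\Delta(Q_{X'Y})+I(X;X'|Y)=0$. It is therefore the chain that defines $\rho_c$, and $I(X;X')\to I^*-\rho_c$.

If $\rho<\rho_c$, apply this to the minimizing chains of $E_\Lambda$ and use part 1. If $\rho>\rho_c$, such distributions eventually violate $I(X;X')\le R-\rho$. Hence $F>E_\Psi$ near $(I^*,0)$. $\blacksquare$
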